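# The Price of Calibration for Subsampled Neural Network Ensembles in Generalized Nonparametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble subsampling method (ESM) of Meng and Li (2025) fits networks to subsamples of size $r=n^\gamma$, averages them on the link scale, and attaches a jackknife interval. We ask how small $r$ can be. Let $\nu$ be the ratio of smoothness to dimension, and call a base learner calibrated if its predicted means are right on average over the population. Under a curvature condition covering Poisson and logistic regression, every calibrated learner yields an ensemble whose worst-case risk is at least of order
$$n^{-2\nu/(2\nu+1)}+r^{-2\nu/(\nu+1)},$$
and whose worst-case coverage tends to zero if $\gamma<(\nu+1)/(2\nu+1)$. This holds for any architecture and training algorithm. On Hölder balls, both the rate and the threshold are attained. The threshold is strictly above the value $(2\nu+1)/(4\nu+1)$ proposed for ESM. When the output layer is fitted by penalized likelihood and leverages are balanced, coverage vanishes for a positive fraction of subjects in every non-Gaussian family. With Gaussian outcomes, or with a deliberately miscalibrated learner, $\gamma>1/(2\nu+1)$ suffices.

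## 1 Introduction

For a count or binary outcome $y$, the conditional mean is usually modelled through a link, $\mathbb E(y|\mathbf x)=\psi'(f_0(\mathbf x))$. Meng and Li (2025) estimate $f_0$ with deep ReLU networks and use ESM for pointwise inference. If $\phi_n=n^{-2\nu/(2\nu+1)}$ is the estimation rate, their theory allows
$$\frac{2\nu+1}{4\nu+1}<\gamma<1 \tag{1}$$
in every exponential family. Small subsamples are cheap to fit, so one would like to know whether the left end of (1) can be lowered and whether it depends on the family.

The fluctuation of an ensemble around its own mean is well understood (Wager et al., 2014; Mentch and Hooker, 2016; Wager and Athey, 2018; Peng et al., 2021). The approach has recently been carried to survival outcomes and repeated measurements (Ghosal et al., 2026a,b; Li, 2026). Coverage of $f_0$ also requires a small bias, which Meng and Li (2025) and Ghosal et al. (2026b) obtain from an assumed bound on the bias of one network.

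Limits imposed by bias are known for particular estimators. The second-order bias of maximum likelihood (Cox and Snell, 1968; Cordeiro and McCullagh, 1991) survives averaging (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Shang and Cheng (2017) bound the number of splits for smoothing splines. The closest result is that of Volgushev et al. (2019) for series quantile regression, where $k$ local basis functions require $r^2\gg nk$, up to logarithms. These analyses expand the estimator, and no such expansion is available for a trained network. The bias–variance bounds of Derumigny and Schmidt-Hieber (2023) apply to all estimators but do not involve the link.

Our starting point needs no expansion. If the predicted means are right on average, Jensen's inequality forces a bias on the link scale as large as the *variance* of the learner. Averaging leaves this bias in place and divides the variance by at least $n/r$. For the bias to be negligible, the subsampling fraction $r/n$ must therefore exceed the standard error of the ensemble. The latter is at least $\sqrt{\phi_n}$, which gives the critical size
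$$r_n^*=n\sqrt{\phi_n}=n^{(\nu+1)/(2\nu+1)}. \tag{2}$$

We make three contributions. First, we prove lower bounds on risk and upper bounds on coverage for all calibrated learners. Second, for networks with a likelihood-fitted output layer, we compute the average bias up to nearly linear effective dimension and show that coverage fails on a set of positive probability. Third, we show that the bounds are attained on Hölder balls, and that giving up calibration restores the Gaussian range of $\gamma$.

Section 2 fixes the setting and Section 3 states the results. Section 4 compares them with published simulations, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

*Notation.* Integrals are over $[0,1]^d$, $Pg=\int g$, and $\|g\|^2=Pg^2$. The Euclidean norm is $|\cdot|$, and $p=r/n$. Constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on the fixed quantities in the assumptions. Inequalities are asserted for large $n$.

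## 2 The Preamble

### 2.1 Model and Function Class

We observe independent $\mathbf z_i=(\mathbf x_i,y_i)$, $i\le n$. Given $\mathbf x$, the density of $y$ with respect to a fixed measure is $\exp\{yf_0(\mathbf x)-\psi(f_0(\mathbf x))\}$. The risk is
$$R(\hat f,f_0)=\mathbb E\int\{\psi(\hat f)-\psi(f_0)-\psi'(f_0)(\hat f-f_0)\}.$$
For functions bounded by a constant $F$, it is comparable to $\mathbb E\|\hat f-f_0\|^2$.

The truth lies in a class $\mathcal G$. Our lower bounds use only small perturbations of a constant $\theta\in(-F,F)$:
$$f_\omega(\mathbf x)=\theta+h^m\sum_{\ell}\omega_\ell\,\varphi(\mathbf x_{1:t}/h-\ell),\qquad \omega_\ell\in[0,1]. \tag{3}$$
Here $1/h$ is an integer and $\ell\in\{0,\dots,1/h-1\}^t$. The function $\varphi\ge0$ is bounded, vanishes outside $(0,1)^t$, and is bounded away from zero on $[1/4,3/4]^t$. Put
$$\nu=m/t,\qquad \phi_n=n^{-2\nu/(2\nu+1)},\qquad \lambda_r=r^{-\nu/(\nu+1)}.$$

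### 2.2 Base Learners and ESM

A *base learner* maps $r$ observations and a random seed to a function $\hat f$ with $\|\hat f\|_\infty\le F$. The seed includes a random ordering of the observations. Write
$$b=\mathbb E\hat f-f_0,\qquad v(\mathbf x)=\operatorname{Var}\hat f(\mathbf x),\qquad M(f_0)=\int(b^2+v).$$

ESM draws $B$ independent uniform subsets of size $r$, with inclusion vectors $\mathbf J_j\in\{0,1\}^n$ and independent seeds. It computes the fits $\hat f^1,\hat f^2,\dots$ and their average $\hat f^B$. At a point $\mathbf x$, let $\mathbf Z_j=(\mathbf J_j-\bar{\mathbf J})\{\hat f^j(\mathbf x)-\hat f^B(\mathbf x)\}$, where bars denote averages over $j$. The variance estimate of Meng and Li (2025), truncated at zero, is
$$\hat\sigma_*^2=\frac{n(n-1)}{(n-r)^2}\Big\{|\bar{\mathbf Z}|^2-\frac1{B(B-1)}\sum_j|\mathbf Z_j-\bar{\mathbf Z}|^2\Big\}_+ . \tag{4}$$
With $z=z_{1-\alpha/2}$, set
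$$\mathrm{CI}(\mathbf x)=[\hat f^B(\mathbf x)\pm z\hat\sigma_*],\qquad \mathrm{CP}(\mathbf x,f_0)=\mathbb P\{f_0(\mathbf x)\in\mathrm{CI}(\mathbf x)\}.$$
Since $\psi'$ is increasing, CP is also the coverage of $\mathbb E(y|\mathbf x)$ by the back-transformed interval.

### 2.3 Calibration

Fix a small $\epsilon_0$ with $0<\epsilon_0<F-|\theta|$, and let $\mathcal G_\theta=\{f_0\in\mathcal G:\|f_0-\theta\|_\infty\le\epsilon_0\}$. Define
$$D(f_0)=\mathbb E\int\psi'(\hat f)-\int\psi'(f_0).$$
A sequence of base learners is *calibrated* if
$$D(f_0)=o\{M(f_0)+\lambda_r\}\quad\text{uniformly over }\mathcal G_\theta. \tag{5}$$
This is an asymptotic form of calibration-in-the-large, the weakest level of calibration used in clinical prediction (Van Calster et al., 2019). It constrains one number, which the mean out-of-bag prediction error estimates without bias.

### 2.4 Output-Layer Learners

Split the subsample into a first part, possibly empty, and a second part of fixed size $N\ge r/2$ with empirical measure $P_N$. The hidden layers are trained in any way on the first part. Their outputs and the constant $1$ span a space $\mathcal V$ of bounded functions.

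Weight decay that spares the output bias defines a nonnegative symmetric bilinear form $Q$ on $\mathcal V$ with $Q(1,\cdot)=0$. We allow $Q=0$. An *output-layer learner* minimizes
$$L(f)=P_N\{\psi(f)-yf\}+Q(f,f)/2$$
over those $f\in\mathcal V$ with $|f|\le F$ at the $N$ design points, and clips the result to $[-F,F]$.

We assume that $\langle f,g\rangle_*=P(fg)+Q(f,g)/\psi''(\theta)$ is an inner product on $\mathcal V$, and denote its reproducing kernel by $\mathcal K$. Thus $\mathcal K(\mathbf x,\mathbf x)$ is the leverage of $\mathbf x$.

## 3 Theoretical Results

**Assumption 1.** The covariate is uniform on $[0,1]^d$. The family is nondegenerate, and $[-F,F]$ lies in the interior of its natural parameter space. Functions in $\mathcal G$ are bounded by $F$. For some $c_0>0$, we have $n^{c_0}\le r=o(n)$ and $B\ge c_0n$.

**Assumption 2.** For all small $h$, the class $\mathcal G$ contains the functions (3).

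**Assumption 3.** Let $\mathcal R(u,w)=\psi'(u)-\psi'(w)-\psi''(w)(u-w)$. For one choice of sign and some $\mu>0$,
$$\pm\mathcal R(u,w)\ge\mu(u-w)^2\qquad\text{for all }|u|\le F,\ |w-\theta|\le\epsilon_0 .$$

**Assumption 4.** There are a constant $\Lambda$ and numbers $k=k_n\ge1$ with $k\log n=o(r)$ such that, for every realization of the hidden layers,
$$\iint\mathcal K^2\ge k,\qquad \sup_{\mathbf x}\mathcal K(\mathbf x,\mathbf x)\le\Lambda k,\qquad \dim\mathcal V\le n^\Lambda .$$

Assumption 2 holds for the Hölder ball of smoothness $m$ and radius $K$, with $t=d$ and any $|\theta|<K$. It also holds for the compositional class of Meng and Li (2025), with $(m,t)=(m_j^*,t_j)$ for the layer $j$ that determines $\phi_n$, provided $K\ge2$ and $t_j\le\min_{i\le j}d_i$. The construction is that of Schmidt-Hieber (2020). Earlier layers pass on $t_j$ coordinates, layer $j$ forms disjoint bumps, and each later layer $l$ applies $u\mapsto u^{m_l\wedge1}$. The last layer also rescales and adds $\theta$.

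Assumption 3 always holds for Poisson regression, since $\psi'''>0$. For logistic and binomial regression it holds when $F<2K$, with $\theta\in(-K,-F/2)$. To see this, fix $w<0$. Strict convexity of $\psi'$ on $(-\infty,0]$ makes $\mathcal R(u,w)/(u-w)^2$ positive for $u\le0$. On $[0,2|w|]$ the function $\mathcal R(\cdot,w)$ is concave, and
$$\mathcal R(2|w|,w)=\psi''(w)(2\sinh|w|+\tanh|w|-3|w|)>0,$$
because $2\cosh u+\cosh^{-2}u>3$ for $u\ne0$. Compactness then gives $\mu$.

Assumption 4 is used only in Theorem 2. Without weight decay, $\iint\mathcal K^2=\dim\mathcal V$ is the average leverage, and the assumption bounds the ratio of the largest leverage to the average.

**Proposition 1.** *Under Assumptions 1 and 3, every base learner satisfies*
$$M(f_0)\le C\{\|b\|+|D(f_0)|\}\qquad (f_0\in\mathcal G_\theta).$$
*In Poisson regression, $\int e^{f_0}b=D(f_0)-R(\hat f,f_0)$ exactly.*

In particular, when $D=0$, the average bias of a Poisson learner is minus its risk. This is true even at a constant $f_0$, where there is no approximation error.

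The next result shows that ordinary training produces calibration. The derivative of the empirical loss in the output bias is $P_N\{\psi'(\hat f)-y\}$.

**Proposition 2.** *Let Assumption 1 hold, and split the subsample as in Section 2.4. Suppose that, given the first part and the seed, $\hat f$ lies in a class having a sup-norm $1/r$-cover of size $e^H$, where $1\le H=o(r^{1/(\nu+1)})$. If $\mathbb EP_N\{\psi'(\hat f)-y\}=o(\lambda_r)$ uniformly over $\mathcal G_\theta$, then the learner is calibrated.*

Two cases are of interest.

- **End-to-end training.** Take the first part to be empty. The sparse networks of Meng and Li (2025) have $H\lesssim r^{1/(2\nu+1)}(\log r)^C$. They are therefore calibrated under any algorithm that ends at a stationary point in the output bias.
- **Networks of arbitrary size.** Train any bounded network on half of the subsample. On the other half, choose a shift so that the shifted and clipped network satisfies $P_N\{\psi'(\hat f)-y\}=0$. Such a shift exists outside an exponentially unlikely event, and $H=O(\log r)$.

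**Theorem 1.** *Let Assumptions 1–3 hold. For every calibrated base learner:*

1. $\sup_{f_0\in\mathcal G}R(\hat f^B,f_0)\gtrsim n^{-2\nu/(2\nu+1)}+r^{-2\nu/(\nu+1)}$.
2. *If $r/r_n^*\to0$, then $\inf_{f_0\in\mathcal G}\inf_{\mathbf x}\mathrm{CP}(\mathbf x,f_0)\to0$.*

Since $(\nu+1)(4\nu+1)-(2\nu+1)^2=\nu>0$, part 2 applies to a nonempty part of the range (1) for every $\nu$. Meng and Li (2025) allow an exceptional set of subjects of vanishing probability. For output-layer learners, the failure cannot be confined to such a set.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with $\psi'''(\theta)\ne0$. For every output-layer learner there are $f_0\in\mathcal G$ and a set $\mathcal A$ of probability at least $c$, both depending on $n$, such that*
$$\int_{\mathcal A}\mathrm{CP}(\mathbf x,f_0)\,d\mathbf x\le C\,(r/r_n^*)^{1/4}.$$

The function $\psi'''$ is analytic and vanishes identically only for the Gaussian family. On Hölder and compositional classes, Theorem 2 therefore covers every other family satisfying Assumption 1.

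For the converse, let $\mathcal G$ be the Hölder ball of smoothness $m$ and radius $K<F$, so that $\nu=m/d$. Let $\hat f_h$ be the output-layer learner with $N=r$ and $Q=0$ whose features are the piecewise polynomials of degree less than $m$ on a grid of mesh $h$. Let $\pi$ be an orthonormal basis of these polynomials on the unit cube, with first entry $1$. Write $\mathbf u\in[0,1]^d$ for the position of $\mathbf x$ within its cell, and put
$$\varsigma(\mathbf u)=\frac{\pi(\mathbf u)^\top\int\pi|\pi|^2}{|\pi(\mathbf u)|}.$$
For $m\le2$, symmetry gives $\varsigma(\mathbf u)=(\dim\pi)/|\pi(\mathbf u)|>0$.

**Theorem 3.** *Let Assumption 1 hold, with $rh^d\ge\log^2n$ and $rh^{2m+d}\to0$. The following hold uniformly in $f_0\in\mathcal G$ and $\mathbf x$.*

1. *The learner $\hat f_h$ satisfies $D=o(M)$, so it is calibrated.*
2. *Its ensemble has $R(\hat f^B,f_0)\lesssim h^{2m}+(nh^d)^{-1}+(rh^d)^{-2}$.*
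3. *If $nh^{2m+d}\to0$, then $\mathrm{CP}(\mathbf x,f_0)=\Phi(z-\beta_n)-\Phi(-z-\beta_n)+o(1)$, where*
$$\beta_n=-\frac{\sqrt n}{2rh^{d/2}}\Big\{\frac{\psi'''(f_0(\mathbf x))}{\psi''(f_0(\mathbf x))^{3/2}}\,\varsigma(\mathbf u)+o(1)\Big\}.$$
*In the Gaussian family one may take $\beta_n=0$.*
4. *Suppose $nh^{2m+d}\to0$ and $rh^d\ge n^{c_1}$ for some $c_1>0$. Then a clipped linear combination of the fits $\hat f_h$ at finitely many sample sizes is a base learner with $\mathrm{CP}\to1-\alpha$ in every family.*

**Corollary.** *On the Hölder ball, under Assumptions 1 and 3 with $|\theta|<K$, the best worst-case risk of ESM over calibrated learners is of exact order*
$$n^{-2\nu/(2\nu+1)}+r^{-2\nu/(\nu+1)}.$$
*Some calibrated learner has uniformly nominal coverage if $r/r_n^*\to\infty$, and none does if $r/r_n^*\to0$. Without calibration, uniformly nominal coverage is attainable for every $\gamma>1/(2\nu+1)$. In the Gaussian family, that range is attained by a calibrated learner.*

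For a twice differentiable function of two covariates, the range (1) starts at $\gamma=3/5$. The true threshold for calibrated Poisson learners is $2/3$, while $\gamma>1/3$ suffices for Gaussian outcomes.

*Remark.* The normality theorem of Meng and Li (2025) takes negligible bias as an input. They derive it from the premise that the bias of one network is dominated by its approximation error. Our results show that this input cannot hold uniformly for calibrated learners below $r_n^*$. Theorems 1 and 2 remain true for the uncorrected jackknife variance and for any fixed critical value.

## 4 Comparison with Published Experiments

For Poisson regression, $R(\hat f,f_0)\approx\frac12\int e^{f_0}(b^2+v)$ to second order. Also $v$ is at least about $(n/r)\operatorname{Var}\hat f^B$. Proposition 1 thus suggests a negative bias of magnitude at least $(n/2r)\,\mathrm{SD}^2$, where SD is the standard deviation of the ensemble.

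Table 1 evaluates this expression at the empirical standard deviations reported by Meng and Li (2025) for their main Poisson experiment and their kernel Poisson experiment.

**Table 1.** Reported average bias and $-(n/2r)\,\mathrm{SD}^2$.

| $n$ | $\gamma$ | Network, reported | Network, formula | Kernel, reported | Kernel, formula |
|---|---|---|---|---|---|
| 400 | 0.80 | −0.32 | −0.20 | −0.29 | −0.17 |
| 400 | 0.85 | −0.23 | −0.14 | −0.22 | −0.15 |
| 400 | 0.90 | −0.14 | −0.10 | −0.17 | −0.12 |
| 700 | 0.80 | −0.17 | −0.12 | −0.20 | −0.13 |
| 700 | 0.85 | −0.10 | −0.08 | −0.14 | −0.10 |
| 700 | 0.90 | −0.04 | −0.05 | −0.10 | −0.08 |

The formula has no fitted constant. It has the right sign and is within a factor of two in all twelve cases, and the suggested inequality holds in eleven. This is only an illustration: the published averages are unweighted, and we have not checked the calibration of those fits.

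## 5 Discussion

Passing from Gaussian to other outcomes leaves the rate of one network unchanged, but it changes polynomially how far a calibrated learner can be subsampled. A related tension is known in forecasting, where pooling destroys calibration (Ranjan and Gneiting, 2010). Refitting an output layer to balance predicted and observed totals is established practice (Wüthrich, 2020). Below $r_n^*$, valid ESM intervals require giving up that balance in the individual fits.

Averaging on the mean scale is not a general remedy. For piecewise linear features, (A.6) and a Taylor expansion give $\psi'(\hat f_h)$ the second-order bias
$$\frac{\psi'''}{2\psi''\,rh^d}\{|\pi(\mathbf u)|^2-d-1\}.$$
The factor in braces averages to zero but is nonzero almost everywhere.

Three questions remain. For deeper compositions we prove only the lower bounds, and the true threshold may be larger. For general calibrated learners we prove failure at the worst point, and failure on a set of positive probability only under the conditions of Theorem 2. Finally, we do not prove that very large networks trained without a held-out part satisfy (5).

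---

# Supplementary Material

## A Lemmas and Proofs of the Main Results

### A.1 Preliminaries

By Assumption 1, each derivative of $\psi$ is bounded near $[-F,F]$, $\psi''\ge c$ there, and the responses are uniformly sub-exponential given $\mathbf x$.

Let $\mathcal A_h$ be the set of $\mathbf x$ with $\mathbf x_{1:t}/h-\ell\in[1/4,3/4]^t$ for some $\ell$. It has probability $2^{-t}$.

The likelihood ratio of parameter $u$ to parameter $w$ has second moment $\exp\{\psi(2u-w)-2\psi(u)+\psi(w)\}$. Hence, if $\omega$ and $\omega'$ differ in one coordinate and $Nh^{2m+t}\le1$, the laws of $N$ observations satisfy
$$\chi^2(\mathbb P_\omega,\mathbb P_{\omega'})\le(1+Ch^{2m+t})^N-1\le CNh^{2m+t}. \tag{A.1}$$
By Cauchy–Schwarz, $\mathbb P_\omega(E)\le C\,\mathbb P_{\omega'}(E)^{1/2}$ for every event $E$. Independent randomization changes neither bound.

The following lemmas are proved in Section B.

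**Lemma 1.** *Under Assumption 1, $\mathbb E\hat f^B=\mathbb E\hat f$ and $\operatorname{Var}\hat f^B(\mathbf x)+\mathbb E\hat\sigma_*^2\le Cp\,v(\mathbf x)$. Consequently, for $u\ne\mathbb E\hat f(\mathbf x)$,*
$$\mathbb P\{u\in\mathrm{CI}(\mathbf x)\}\le\frac{Cp\,v(\mathbf x)}{\{u-\mathbb E\hat f(\mathbf x)\}^2}. \tag{A.2}$$

**Lemma 2.** *If $Nh^{2m+t}\le1$, every estimator based on $N$ observations, with bias $b_\omega$ and variance $v_\omega$ under $f_\omega$, satisfies*
$$ch^{2m}\le\sup_\omega\|b_\omega\|^2+Nh^{2m+t}\sup_\omega\int v_\omega .$$

**Lemma 3.** *Let Assumptions 1 and 4 hold, and put $\eta=k/N$. An output-layer learner satisfies $\int v\le C(\eta+\|f_0-\theta\|_\infty^2)$. If $f_0\equiv\theta$, then also*
$$\|b\|\le C\eta,\qquad \int b=-\frac{\psi'''(\theta)}{2\psi''(\theta)^2N}\,\mathbb E\iint\mathcal K^2+O(\eta^{3/2}).$$

**Lemma 4.** *Let Assumption 1 hold, and put $e=\hat f(\mathbf x)-\mathbb E\hat f(\mathbf x)$. Suppose the average of $e$ over the seed is $r^{-1}\sum_{i\le r}\zeta(\mathbf z_i)+\rho$, where $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=s^2>0$. Suppose also that*
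$$\mathbb E\rho^2=o(s^2/r),\qquad \mathbb Ee^4\lesssim s^4/r^2,\qquad \mathbb E\zeta^4=o(ns^4).$$
*Then, with $\sigma_n^2=s^2/n$,*
$$\{\hat f^B(\mathbf x)-\mathbb E\hat f(\mathbf x)\}/\sigma_n\xrightarrow{d}\mathcal N(0,1),\qquad \hat\sigma_*/\sigma_n\xrightarrow{p}1.$$
*All objects may depend on $n$.*

### A.2 Proof of Proposition 1

By the definition of $\mathcal R$,
$$D(f_0)=\int\psi''(f_0)\,b+\mathbb E\int\mathcal R(\hat f,f_0).$$
By Assumption 3, the last term has absolute value at least $\mu M(f_0)$. The first is at most $C\|b\|$ in absolute value. For Poisson regression $\psi=\psi'=\psi''$, so the last term equals $R(\hat f,f_0)$. ∎

### A.3 Proof of Proposition 2

Condition on the first part and the seed. Let $g_f=\psi'(f)-\psi'(f_0)$, and clip the members of the cover to $[-F,F]$. For small $s>0$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$\mathbb E\exp\{\pm sN(P-P_N)g_f-s^2NPg_f^2\}\le1.$$
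Sum over the cover and both signs, and apply Jensen's inequality. Passing from the cover to $\hat f$ costs $C/r$. After removing the conditioning,
$$\mathbb E|(P-P_N)g_{\hat f}|\le CsM(f_0)+CH/(sr).$$
Moreover, $\mathbb EP_Ng_{\hat f}=\mathbb EP_N\{\psi'(\hat f)-y\}=o(\lambda_r)$. Since $r\lambda_r=r^{1/(\nu+1)}$, the choice $s=\{H/(r\lambda_r)\}^{1/2}$ tends to zero and gives (5). ∎

### A.4 Proof of Theorem 1

Proposition 1 and (5) imply, uniformly over $\mathcal G_\theta$,
$$M(f_0)\le C\|b\|+o(\lambda_r). \tag{A.3}$$

*Part 1.* Take $1/h=\lceil r^{1/(m+t)}\rceil$, so that $h^m\asymp\lambda_r$ and $rh^{2m+t}\le\lambda_r$. Let $b^*=\sup_\omega\|b_\omega\|$. Lemma 2 and (A.3) give
$$c\lambda_r^2\le(b^*)^2+C\lambda_rb^*+o(\lambda_r^2).$$
Thus $b^*\gtrsim\lambda_r$. The ensemble has the same bias, so its worst-case risk is $\gtrsim\lambda_r^2$. The term $\phi_n$ follows from Lemma 2 applied to $\hat f^B$, with $N=n$ and $1/h=\lceil n^{1/(2m+t)}\rceil$.

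*Part 2.* Suppose the infimum is at least $\epsilon>0$ along a subsequence, and let constants depend on $\epsilon$. At $f_0\equiv\theta$, (A.2) gives
$$b(\mathbf x)^2\le Cp\,v(\mathbf x)\quad\text{for all }\mathbf x .$$
Then (A.3) gives $M\le C\sqrt{pM}+o(\lambda_r)$, so $M\le C(p+\lambda_r)$. Therefore
$$pM\le C\phi_n\{(r/r_n^*)^2+(r/r_n^*)^{1/(\nu+1)}\}=o(\phi_n).$$

We finish with a two-point argument in the manner of Low (1997). Take $1/h=\lceil n^{1/(2m+t)}\rceil$, and choose $\mathbf x\in\mathcal A_h$ with $v(\mathbf x)\le2^tM$. Then $b(\mathbf x)^2+p\,v(\mathbf x)=o(\phi_n)$.

Let $f_1$ be the function (3) with $\omega_\ell=1$ in the cell of $\mathbf x$ and zero elsewhere. Since $f_1(\mathbf x)-\theta\ge c\sqrt{\phi_n}$, (A.2) shows that the event $f_1(\mathbf x)\in\mathrm{CI}(\mathbf x)$ has vanishing probability under $\theta$. By (A.1), its probability under $f_1$ also vanishes. This contradicts $\mathrm{CP}(\mathbf x,f_1)\ge\epsilon$. ∎

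### A.5 Proof of Theorem 2

Let $\kappa=r/r_n^*$, and assume $\kappa\le1$ since the claim is otherwise trivial. Note that $r^2/n=\kappa^2n\phi_n$ and $p\le\kappa$.

*Case $k\ge\kappa n\phi_n$.* Take $f_0\equiv\theta$. Since $\eta\to0$, Lemma 3 gives $\int|b|\ge2c_2\eta$ for some $c_2>0$. Let $\mathcal A=\{|b|\ge c_2\eta\}$. Then
$$c_2\eta\le\int_{\mathcal A}|b|\le P(\mathcal A)^{1/2}\,C\eta,$$
so $P(\mathcal A)\ge c$. By (A.2) and Lemma 3,
$$\int_{\mathcal A}\mathrm{CP}\le\frac{Cp}{\eta^2}\int v\le\frac{Cr^2}{nk}\le C\kappa .$$

*Case $k<\kappa n\phi_n$.* Take $1/h=\lceil n^{1/(2m+t)}\rceil$ and $\mathcal A=\mathcal A_h$. Draw the $\omega_\ell$ independently and uniformly from $[0,1]$. For $\mathbf x\in\mathcal A$ in cell $\ell$, obtain $\omega'$ by redrawing $\omega_\ell$. By (A.1),
$$\mathrm{CP}(\mathbf x,f_\omega)\le C\,\mathbb P_{\omega'}\{f_\omega(\mathbf x)\in\mathrm{CI}(\mathbf x)\}^{1/2}.$$
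Given $\omega'$ and an ensemble generated under it, $f_\omega(\mathbf x)$ is uniform on an interval of length at least $ch^m$. It falls in $\mathrm{CI}(\mathbf x)$ with probability at most $C\hat\sigma_*/h^m$. Also $\omega'$ has the same law as $\omega$. Jensen's inequality and Lemmas 1 and 3 now give
$$\mathbb E_\omega\int_{\mathcal A}\mathrm{CP}(\mathbf x,f_\omega)\,d\mathbf x\le C\Big\{\frac{p(\eta+h^{2m})}{h^{2m}}\Big\}^{1/4}\le C\Big(\frac{k}{n\phi_n}+p\Big)^{1/4}\le C\kappa^{1/4}.$$
Some $\omega$ satisfies the same bound. ∎

### A.6 Proof of Theorem 3

*Step 1: expansion within a cell.* The fit separates over cells. Fix the cell $I$ containing $\mathbf x$, and identify it with the unit cube for the purpose of integration. Put $N_h=rh^d$ and
$$P_hg=N_h^{-1}\sum_{i:\mathbf x_i\in I}g(\mathbf z_i).$$
Write $O_q$ for a bound holding in $L^q$ for every fixed $q$. For the functions $g$ used below, Rosenthal's inequality gives $P_hg-\mathbb EP_hg=O_q(N_h^{-1/2})$. By Bernstein's inequality, a deviation of constant size has probability at most $2e^{-cN_h}$.

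Let $f_\circ$ be the Taylor polynomial of $f_0$ at the centre of $I$. On $I$ we have $|f_\circ-f_0|\le Ch^m=o(N_h^{-1/2})$. Write the unclipped fit as $f_\circ+\pi^\top\hat\vartheta$, and define
$$\varepsilon=y-\psi'(f_0),\qquad W=P_h(\varepsilon\pi),\qquad \hat\Gamma=P_h\{\psi''(f_\circ)\pi\pi^\top\},\qquad \Gamma=\mathbb E\hat\Gamma .$$

Work on the event that $|W|$ and $\|\hat\Gamma-\Gamma\|$ are below a small constant. Its complement has probability at most $Ce^{-c\log^2n}$. Since $\hat f_h$ is bounded, the complement contributes less than any power of $1/n$ to the moments below.

On this event, strong convexity and feasibility of $f_\circ$ give $|\hat\vartheta|\le C(|W|+h^m)$. As $K<F$, both the constraint and the clipping are inactive. Thus
$$P_h[\pi\{\psi'(\hat f_h)-\psi'(f_0)\}]=W. \tag{A.4}$$
For each fixed $T$, Taylor's formula gives
$$\psi'(\hat f_h)-\psi'(f_0)=g_0+\sum_{j=1}^T\frac{\psi^{(j+1)}(f_\circ)}{j!}(\pi^\top\hat\vartheta)^j+O(|\hat\vartheta|^{T+1}), \tag{A.5}$$
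where $g_0=\psi'(f_\circ)-\psi'(f_0)=O(h^m)$ is deterministic.

Let $\vartheta_1=\Gamma^{-1}W$. Taking $T=1$ gives $\hat\vartheta=\vartheta_1+O_q(h^m+N_h^{-1})$. Substituting this into the expansion with $T=2$ gives
$$\Gamma\hat\vartheta=W-(\hat\Gamma-\Gamma)\vartheta_1-\tfrac12\int\psi'''(f_\circ)\,\pi\,(\pi^\top\vartheta_1)^2+O_q(h^m+N_h^{-3/2}).$$
The first two terms have mean zero given the design. With $\tau=\psi''(f_0(\mathbf x))$, we have $\Gamma=\tau\mathrm{Id}+o(1)$ and $N_h\mathbb E\vartheta_1\vartheta_1^\top=\tau^{-1}\mathrm{Id}+o(1)$. Hence
$$b(\mathbf x)=-\frac{\psi'''(f_0(\mathbf x))\,|\pi(\mathbf u)|\,\varsigma(\mathbf u)+o(1)}{2\tau^2N_h}+O(h^m),\qquad v(\mathbf x)\sim\frac{|\pi(\mathbf u)|^2}{\tau N_h}. \tag{A.6}$$
In the Gaussian family, $\hat\vartheta=\hat\Gamma^{-1}W+O(h^m)$. Since $W$ is centred given the design, $b(\mathbf x)=O(h^m)$.

*Step 2: parts 1 and 2.* The first coordinate of (A.4) reads $P_h\{\psi'(\hat f_h)-\psi'(f_0)\}=P_h\varepsilon$, and the right side has mean zero.

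Apply $P_h-\int$ to (A.5) with $T=2$. The term $g_0$ contributes mean zero. So does the linear term once $\hat\vartheta$ is replaced by $\vartheta_1$. What remains is $O_q\{N_h^{-1/2}(h^m+N_h^{-1})\}$, whose mean is $o(N_h^{-1})$.

Averaging over cells gives $D=o(N_h^{-1})$, while $M\gtrsim N_h^{-1}$ by (A.6). This proves part 1. Part 2 follows from (A.6) and Lemma 1.

*Step 3: part 3.* Take any sequence of pairs $(f_0,\mathbf x)$. By Step 1, Lemma 4 applies with
$$\zeta(\mathbf z_i)=h^{-d}\,\mathbf 1\{\mathbf x_i\in I\}\,\pi(\mathbf u)^\top\Gamma^{-1}\pi(\mathbf u_i)\,\varepsilon_i .$$
Indeed, $s^2\sim|\pi(\mathbf u)|^2/(\tau h^d)$ and $\mathbb E\zeta^4\lesssim h^{-3d}=o(ns^4)$, and the remainder is $O_q(h^m+N_h^{-1})$.

Convergence of distribution functions to $\Phi$ is uniform, so the coverage formula holds with $b(\mathbf x)/\sigma_n$ in place of $\beta_n$. Now use (A.6) and $h^m/\sigma_n\to0$.

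*Step 4: part 4.* We use the generalized jackknife of Schucany et al. (1971). Let $\Xi$ collect $W$ and the centred averages $(P_h-\int)\{\psi^{(j+1)}(f_\circ)\pi^{\otimes(j+1)}\}$ for $j\le T$. Equations (A.4) and (A.5) give
$$\hat\vartheta=\Gamma^{-1}W+\Psi(\hat\vartheta,\Xi)+O_q(h^m+N_h^{-(T+1)/2}).$$
Here $\Psi$ is a polynomial with bounded coefficients and no terms of degree below two. Each substitution of this equation into itself therefore gains a factor $N_h^{-1/2}$. After $T$ steps,
$$\hat\vartheta=\mathcal P(\Xi)+O_q(h^m+N_h^{-(T+1)/2}),$$
where $\mathcal P$ has degree at most $T$ and no constant term. For fixed $h$ and $f_0$, its coefficients do not depend on $r$.

The vector $\Xi$ is an average of $r$ independent centred vectors whose law does not depend on $r$. Expanding the moments shows that $\mathbb E\mathcal P(\Xi)$ is a polynomial in $1/r$ of degree at most $T-1$ with no constant term.

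Let $r_j=\lfloor r/j\rfloor$ for $j\le T$. Choose weights with $\sum_jw_j=1$ and $\sum_jw_jr_j^{-i}=0$ for $1\le i<T$. They are bounded because $r/r_j\to j$. Fit $\hat f_h$ to the first $r_j$ observations for each $j$, combine the fits with weights $w_j$, and clip. Clipping is active with probability at most $Ce^{-cN_h}$.

The bias of this learner is $O(h^m+N_h^{-(T+1)/2})$, which is $o(\sigma_n)$ once $c_1(T+1)\ge2$. After averaging over the random ordering, its linear term is again $r^{-1}\sum_i\zeta(\mathbf z_i)$. Lemma 4 completes the proof. ∎

### A.7 Proof of the Corollary

The negative statements are Theorem 1. The others follow from Theorem 3 with these meshes.

- For the risk, take $h\asymp\max\{r^{-1/(m+d)},n^{-1/(2m+d)}\}$.
- If $\kappa=r/r_n^*\to\infty$, take $h^{-d}\asymp\kappa n\phi_n$. Then $nh^{2m+d}\to0$, $rh^d\asymp\phi_n^{-1/2}$, and $n/(r^2h^d)\asymp1/\kappa\to0$.
- If $\gamma>1/(2\nu+1)$, take $h^{-d}\asymp n\phi_n\log n$. Use part 4, or part 3 in the Gaussian family. ∎

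## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Let $\mathbb E_*$ denote expectation given the data. The conditional mean $U=\mathbb E_*\hat f^1(\mathbf x)$ is a U-statistic of order $r$, so $\operatorname{Var}U\le pv$ (Hoeffding, 1948). Hence $\operatorname{Var}\hat f^B\le(p+1/B)v$.

Put $\mathbf a_j=\mathbf J_j-p\mathbf 1$, $e_j=\hat f^j(\mathbf x)-\mathbb E\hat f(\mathbf x)$ and $\mathbf Y_j=\mathbf a_je_j$. We use the following standard facts, also used by Li (2026):
$$|\mathbf a_j|^2\le r,\qquad \mathbb E\mathbf a_j\mathbf a_j^\top=\frac{r(n-r)}{n(n-1)}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq p\,\mathrm{Id}. \tag{B.1}$$
They imply $|\mathbb E_*\mathbf a_1g|^2\le p\,\mathbb E_*g^2$ for any scalar $g$, and so $\mathbb E|\bar{\mathbf Y}|^2\le(p+r/B)v$.

The vectors $\mathbf a_2,\dots,\mathbf a_B$ are centred and independent of each other and of $(\mathbf a_1,e_1)$. Therefore
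$$\mathbb E|\bar{\mathbf a}|^2\bar e^2\le\mathbb E|\bar{\mathbf a}|^2e_1^2\le rv/B.$$
Since $\bar{\mathbf Z}=\bar{\mathbf Y}-\bar{\mathbf a}\bar e$ and $B\ge c_0n$, we obtain $\mathbb E\hat\sigma_*^2\le C\,\mathbb E|\bar{\mathbf Z}|^2\le Cpv$.

Finally, $u\in\mathrm{CI}(\mathbf x)$ implies $|\bar e|+z\hat\sigma_*\ge|u-\mathbb E\hat f(\mathbf x)|$. Markov's inequality gives (A.2). ∎

### B.2 Proof of Lemma 2

This is a bias–variance bound of the type studied by Derumigny and Schmidt-Hieber (2023). Let $\omega$ have entries in $\{0,1\}$, let $\mathbf x\in\mathcal A_h$ lie in cell $\ell$, and obtain $\omega'$ by flipping $\omega_\ell$.

By Cauchy–Schwarz (Chapman and Robbins, 1951), the means of the estimator at $\mathbf x$ under $\omega$ and $\omega'$ differ by at most $\{\chi^2(\mathbb P_{\omega'},\mathbb P_\omega)\,v_\omega(\mathbf x)\}^{1/2}$. The true values differ by at least $ch^m$. With (A.1),
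$$ch^{2m}\le b_\omega(\mathbf x)^2+b_{\omega'}(\mathbf x)^2+Nh^{2m+t}v_\omega(\mathbf x).$$
Average over uniform $\omega$, noting that $\omega'$ is also uniform, and integrate over $\mathcal A_h$. ∎

### B.3 Proof of Lemma 3

Condition on the hidden layers. All bounds below are uniform in them and can be averaged at the end. Write $\tau=\psi''(\theta)$, $\varepsilon_i=y_i-\psi'(\theta)$ and $\mathcal K_{\mathbf x}=\mathcal K(\mathbf x,\cdot)$. Assumption 4 gives
$$|\mathcal K|\le\Lambda k,\qquad P\mathcal K_{\mathbf x}^2\le\|\mathcal K_{\mathbf x}\|_*^2\le\Lambda k .$$

*Step 1: strong convexity.* Let $\hat\Sigma=N^{-1}\sum_i\mathcal K_{\mathbf x_i}\otimes\mathcal K_{\mathbf x_i}$ and $\Sigma=\mathbb E\hat\Sigma\preceq\mathrm{Id}$, as operators on $(\mathcal V,\langle\cdot,\cdot\rangle_*)$. Then $\langle g,\hat\Sigma g\rangle_*=P_Ng^2$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centred self-adjoint matrices $X_i$ of dimension $q$ with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le V$. It gives
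$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2q\exp\Big\{-\frac{u^2}{2V+2au/3}\Big\}.$$
Here $a\le\Lambda k$ and $V\le N\Lambda k$. So the event $\mathcal E_1=\{\|\hat\Sigma-\Sigma\|\le1/2\}$ fails with probability at most $2n^\Lambda e^{-c/\eta}$, which is smaller than every power of $1/n$. On $\mathcal E_1$,
$$P_Ng^2\le\tfrac32\|g\|_*^2,\qquad P_Ng^2+Q(g,g)/\tau\ge\tfrac12\|g\|_*^2 .$$

Let $\tilde f$ be the unclipped minimizer. On $\mathcal E_1$, every feasible $f$ satisfies
$$0\ge\nabla L(\tilde f)[\tilde f-f]\ge\nabla L(f)[\tilde f-f]+c\|\tilde f-f\|_*^2, \tag{B.2}$$
and hence $\|\tilde f-f\|_*\le C\|\nabla L(f)\|_*$.

The gradient at the constant $\theta$ is $-N^{-1}\sum_i\varepsilon_i\mathcal K_{\mathbf x_i}$. Its mean has norm at most $C\|f_0-\theta\|_\infty$, and its total variance is at most $C\eta$. Clipping moves a function towards $\theta$. This proves the bound on $\int v$.

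*Step 2: the linear term.* From now on $f_0\equiv\theta$. Put
$$\delta=\frac1{\tau N}\sum_i\varepsilon_i\mathcal K_{\mathbf x_i},\qquad\text{so that}\qquad P_N(\varepsilon g)=\tau P(\delta g)+Q(\delta,g)\quad(g\in\mathcal V).$$
Given the design, $\delta$ is centred with covariance $\hat\Sigma/(\tau N)$. Apply Rosenthal's and Bernstein's inequalities, treating the $i$th summand of $\delta(\mathbf x_i)$ separately. For fixed $a>0$ they give
$$\mathbb EP\delta^4+\mathbb EP_N\delta^4\le C\eta^2,\qquad \mathbb P\{|\delta(\mathbf x_i)|>a\}\le Ce^{-c/\eta}.$$

Take $a=(F-|\theta|)/2$ and $\mathcal E=\mathcal E_1\cap\{\max_i|\delta(\mathbf x_i)|\le a\}$. The complement of $\mathcal E$ contributes less than any power of $1/n$ to moments of $\hat f$ and $\delta$. On $\mathcal E$,
$$\nabla L(\theta+\delta)[g]=\tau(P_N-P)(\delta g)+P_N\{\mathcal R(\theta+\delta,\theta)\,g\}.$$
The norm $G$ of this gradient therefore satisfies $G^2\le C\|(\hat\Sigma-\Sigma)\delta\|_*^2+CP_N\delta^4$. Conditioning on the design gives
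$$\mathbb E\,\mathbf 1_{\mathcal E_1}\|(\hat\Sigma-\Sigma)\delta\|_*^2\le\frac CN\,\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}^2\le C\eta^2 .$$
With $\rho=\tilde f-\theta-\delta$, we conclude from (B.2) that
$$\|\rho\|_*\le CG\ \text{ on }\mathcal E,\qquad \mathbb E\,\mathbf 1_{\mathcal E}G^2\le C\eta^2. \tag{B.3}$$

Clipping changes $\tilde f$ by at most
$$(|\delta|-a)_++(|\rho|-a)_+\le C\min\{\delta^2+|\rho|,\ \delta^4+\rho^2\}.$$
Since $\mathbb E\delta=0$, the first bound in the minimum gives $\|b\|\le C\eta$. The second gives
$$\int b=\mathbb E\,\mathbf 1_{\mathcal E}P\rho+O(\eta^2). \tag{B.4}$$

*Step 3: the equation for the output bias.* The constraint may be active, so $\nabla L(\tilde f)[1]$ need not vanish. However, $\theta+\delta\pm a$ is feasible on $\mathcal E$. Optimality of $\tilde f$, together with (B.2) and (B.3), gives
$$\pm a\,\nabla L(\tilde f)[1]\ge\nabla L(\tilde f)[\rho]\ge\nabla L(\theta+\delta)[\rho]\ge-CG^2 .$$
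Thus $P_N\{\psi'(\tilde f)-y\}=O(G^2)$. Using $P_N\varepsilon=\tau P\delta$, we can rewrite this as
$$\tau P\rho=-P_N\mathcal R(\tilde f,\theta)-\tau(P_N-P)\delta-\tau(P_N-P)\rho+O(G^2).$$

We take expectations on $\mathcal E$ term by term. First, $(P_N-P)\delta$ has unconditional mean zero. Next,
$$|(P_N-P)\rho|\le\|\rho\|_*\,\Big\|N^{-1}\sum_i(\mathcal K_{\mathbf x_i}-\mathbb E\mathcal K_{\mathbf x_i})\Big\|_* ,$$
which contributes $O(\eta^{3/2})$ by (B.3) and Cauchy–Schwarz. Finally, $\delta$ and $\rho$ are bounded at the design points, where
$$\mathcal R(\tilde f,\theta)=\tfrac12\psi'''(\theta)\delta^2+O(|\delta|^3+|\delta\rho|+\rho^2).$$
The remainder again contributes $O(\eta^{3/2})$. For the main term,
$$\mathbb EP_N\delta^2=\frac{(N-1)\iint\mathcal K^2+\int\mathcal K(\mathbf x,\mathbf x)^2\,d\mathbf x}{\tau N^2}=\frac{\iint\mathcal K^2}{\tau N}+O(\eta^2).$$
Substitution in (B.4) proves the formula for $\int b$. ∎

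### B.4 Proof of Lemma 4

Use the notation of Section B.1, and note that $pv\lesssim\sigma_n^2$. The Monte Carlo error $\hat f^B(\mathbf x)-U$ has variance at most $v/B=o(\sigma_n^2)$. The U-statistic with kernel $\rho$ has variance at most $p\,\mathbb E\rho^2=o(\sigma_n^2)$. Hence
$$\bar e=n^{-1}\sum_{i\le n}\zeta(\mathbf z_i)+o_p(\sigma_n),$$
and Lyapunov's theorem gives asymptotic normality.

The expression in braces in (4) equals
$$\frac B{B-1}\Big\{|\bar{\mathbf Z}|^2-B^{-2}\sum_j|\mathbf Z_j|^2\Big\}.$$
We have $|\bar{\mathbf a}|^2=O_p(p)$ and $\bar e^2=O_p(\sigma_n^2)$. Hence $|\bar{\mathbf Z}-\bar{\mathbf Y}|^2=o_p(\sigma_n^2)$, and
$$B^{-2}\sum_j|\mathbf Z_j-\mathbf Y_j|^2\le\frac2B\Big(|\bar{\mathbf a}|^2B^{-1}\sum_je_j^2+r\bar e^2\Big)=o_p(\sigma_n^2).$$
Both $|\bar{\mathbf Y}|^2$ and $B^{-2}\sum_j|\mathbf Y_j|^2$ are $O_p(\sigma_n^2)$. Up to $o_p(\sigma_n^2)$, the expression in braces in (4) is therefore
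$$\mathcal U=\frac1{B(B-1)}\sum_{j\ne j'}\mathbf Y_j^\top\mathbf Y_{j'} .$$

Let $\boldsymbol\xi=\mathbb E_*\mathbf Y_1$ and $\Omega=\mathbb E_*\mathbf Y_1\mathbf Y_1^\top$. Given the data, $\mathcal U$ has mean $|\boldsymbol\xi|^2$ and variance at most
$$\frac{4|\boldsymbol\xi|^2\|\Omega\|_{\mathrm{HS}}}B+\frac{2\|\Omega\|_{\mathrm{HS}}^2}{B(B-1)} .$$
By (B.1) and $2e_1^2e_2^2\le e_1^4+e_2^4$,
$$\|\Omega\|_{\mathrm{HS}}^2=\mathbb E_*(\mathbf a_1^\top\mathbf a_2)^2e_1^2e_2^2\le pr\,\mathbb E_*e_1^4 .$$
Thus $\|\Omega\|_{\mathrm{HS}}/B=O_p(\sigma_n^2\sqrt n/B)=o_p(\sigma_n^2)$.

It remains to evaluate $\boldsymbol\xi$. By (B.1), the contribution of $\rho$ has squared norm at most $p\,\mathbb E_*\rho^2=o_p(\sigma_n^2)$. The contribution of the linear term has $i$th coordinate
$$\frac{n-r}{n(n-1)}\Big\{\zeta(\mathbf z_i)-n^{-1}\sum_{l\le n}\zeta(\mathbf z_l)\Big\}.$$
Since $\mathbb E\zeta^4=o(ns^4)$ and $p\to0$, Chebyshev's inequality gives $|\boldsymbol\xi|^2/\sigma_n^2\xrightarrow{p}1$. Hence $\mathcal U/\sigma_n^2\xrightarrow{p}1$, and so $\hat\sigma_*/\sigma_n\xrightarrow{p}1$. ∎
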